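# The joint range of two generalized Rayleigh quotients: Limiting shapes and parametric search

Claude

*Autonomous unpublished manuscript*

**Keywords:** Fractional programming; Semidefinite programming; Rayleigh quotient; Numerical range; Cross-ratio

**Abstract.** We characterize the compact planar sets that are Hausdorff limits of joint ranges of two generalized Rayleigh quotients with positive definite denominators. We also determine the least condition number $\kappa$ of the pair of denominators that a given set requires. For a continuously differentiable Pareto front with negative derivative, this number is expressed by the cross-ratio distortion of the front. As an application, for fixed $\kappa>1$ and additive error $\epsilon\to0$, deterministic parametric search for the minimum of the sum of the quotients needs $\Theta(1/\epsilon)$ semidefinite programs in the worst case if it uses only their values, and $\Theta(\sqrt{\ln\kappa/\epsilon})$ if it also uses primal and dual information.

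## 1. Introduction

Consider the problem

$$\text{(RQ)}\quad \min_{x\ne0}\ r_1(x)+r_2(x),\qquad r_i(x):=\frac{x^TA_ix}{x^TB_ix},$$

where $A_i,B_i$ are real symmetric matrices of order $n\ge3$ and $B_1,B_2\succ0$. Negating the numerators gives the maximization form studied in [18,19]. Problem (RQ) minimizes a linear function over the *joint range*

$$W(A,B):=\{(r_1(x),r_2(x))\mid x\neq0\}.$$

The *condition number* of the data is $\lambda_{\max}(B_2^{-1}B_1)/\lambda_{\min}(B_2^{-1}B_1)$.

If the condition number is 1, then $W(A,B)$ is convex by Brickman's real version [2] of the Toeplitz–Hausdorff theorem. Diagonal matrices give every convex polygon, so the limits of such ranges are exactly the compact convex sets. Helton and Spitkovsky [8] describe the exact shapes of numerical ranges of matrices.

Much less is known for denominators that are not proportional. Xia, Wang and Wang [17] proved that lifting $xx^T$ to a positive semidefinite matrix preserves the optimal value of (RQ), and they derived an approximation scheme. Choo and Atkins [3] analyzed the efficient frontier of two linear ratios over a polyhedron. Other ranges have also been studied, such as those of one complex ratio [4] and of two inhomogeneous quadratic functions [5]. We know of no description of the shapes that $W(A,B)$ can take.

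The question has an algorithmic side. The parametric approach of Nguyen, Sheu and Xia [12] minimizes

$$q(\mu):=\mu+f(\mu),\qquad f(\mu):=\min\{r_2(x)\mid r_1(x)\le\mu\},\tag{1}$$

by solving one semidefinite program for each $\mu$. A branch-and-bound version using dual bounds appears in [16]. It is remarked in [17] that no nontrivial complexity analysis of the approach should be expected, because $q$ need not be unimodal.

In this paper, we first find the condition that replaces convexity. Let $\mathcal R_\kappa$ be the Hausdorff closure of the family of joint ranges, of all orders, with condition number at most $\kappa$. Let $\mathcal R_\infty$ be the Hausdorff closure of the family of all joint ranges. We characterize every one of these classes by inequalities for products of slopes. Then we determine all fronts $f$ of members of $\mathcal R_\kappa$, $\kappa<\infty$. Finally, we give upper and lower bounds of matching order for the parametric approach. The lower bounds concern that approach only, and not algebraic methods that read the matrices directly [1,6].

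Several tools are borrowed. Building a potential from cycle inequalities goes back to Rockafellar's theorem on cyclic monotonicity [13]. Cross-ratio distortion and its control by a Zygmund condition come from one-dimensional dynamics [9,10]. Our search is an analogue of the sandwich algorithm for convex functions [14], and the lower bounds use resisting oracles [11].

Section 2 treats the whole range, Section 3 its Pareto front, and Section 4 the parametric approach. Section 5 concludes.

## 2. Characterization of the joint range

Let $\Omega:=\{X\succeq0\mid \operatorname{tr}(B_2X)=1\}$. For $X\in\Omega$ define

$$r(X):=\left(\frac{\operatorname{tr}(A_1X)}{\operatorname{tr}(B_1X)},\ \operatorname{tr}(A_2X)\right),\qquad w(X):=\operatorname{tr}(B_1X).$$

The condition number equals $\max_\Omega w/\min_\Omega w$.

Brickman's theorem states that for $n\ge3$ the image of the unit sphere under two real quadratic forms is convex. If $r(X)=u$, the origin lies in the convex hull of this image for the forms $A_i-u_iB_i$, and hence in the image itself. Therefore $W(A,B)=r(\Omega)$.

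Let $r(X)=u$ and $r(Y)=v$. For $0<\theta<1$, the point $p=r((1-\theta)X+\theta Y)$ is given by

$$p_1=(1-\theta')u_1+\theta'v_1,\quad p_2=(1-\theta)u_2+\theta v_2,\quad \frac{\theta'}{1-\theta'}=\frac{w(Y)}{w(X)}\cdot\frac{\theta}{1-\theta}.\tag{2}$$

These points form the *mixing arc* from $u$ to $v$.

Points $u^1,\dots,u^n\in\mathbb R^2$ with weights $w_1,\dots,w_n>0$ define the *diagonal data*

$$A_1=\operatorname{Diag}(w_ju^j_1),\quad B_1=\operatorname{Diag}(w_j),\quad A_2=\operatorname{Diag}(u^j_2),\quad B_2=I.\tag{3}$$

Their joint range contains every $u^j$, and their condition number is $\max w_j/\min w_j$. We repeat points when a larger order is needed.

All rectangles and quadrants below have sides parallel to the axes, and quadrants are closed. A set is *orthogonally convex* if its horizontal and vertical sections are convex. Write

$$\operatorname{sl}(u,v):=|u_2-v_2|/|u_1-v_1|.$$

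**Definition 2.1.** Let $W\subset\mathbb R^2$ be compact. A *link* is a triple $(u,z,v)$ such that

- $u,v\in W$;
- $z$ is interior to the rectangle with opposite vertices $u$ and $v$;
- the quadrant with apex $z$ that contains $(u_1,v_2)$ is disjoint from $W$.

Its *value* is $\operatorname{sl}(z,v)/\operatorname{sl}(u,z)$. A *chain* is a sequence of links $(u^{j-1},z^j,u^j)$, $j=1,\dots,N$, and it is *closed* if $u^N=u^0$. The value of a chain is the product of the values of its links; the empty chain has value 1. Let $\kappa(W)\in[1,\infty]$ be the supremum of the values of all chains.

**Theorem 2.2.** *Let $W\subset\mathbb R^2$ be nonempty and compact.*

*(a) For $1\le\kappa<\infty$, we have $W\in\mathcal R_\kappa$ if and only if $W$ is connected and orthogonally convex and $\kappa(W)\le\kappa$.*

*(b) We have $W\in\mathcal R_\infty$ if and only if $W$ is connected and orthogonally convex and every closed chain has value at most 1.*

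*In both cases diagonal data suffice for the approximation.*

**Proof.** *Necessity.* First let $W=r(\Omega)$, which is connected. Let $(u,z,v)$ be a link, with $u=r(X)$ and $v=r(Y)$. Choose the point $p$ of the mixing arc with $p_2=z_2$. Since $p\in W$ lies outside the quadrant of the link, $p_1$ lies strictly between $z_1$ and $v_1$. By (2),

$$\frac{w(Y)}{w(X)}\cdot\frac{|z_2-u_2|}{|v_2-z_2|}>\frac{|z_1-u_1|}{|v_1-z_1|}.$$

Thus the value of the link is less than $w(Y)/w(X)$. Fix one preimage for each point of $W$ and multiply along a chain. Every chain then has value at most the condition number, and every closed chain has value at most 1.

Now let $W$ be a Hausdorff limit of joint ranges $W_k$. It is connected. Suppose that $u,v\in W$ lie on a horizontal or vertical line. Mixing arcs between approximating points of $W_k$ converge to the segment $uv$, so $W$ is orthogonally convex.

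The quadrant of a link of $W$ is at positive distance from $W$. Hence it misses $W_k$ for large $k$. Every chain of $W$ is therefore a limit of chains of $W_k$, closed ones of closed ones, and the bounds pass to the limit.

*Sufficiency.* We first show that each $y\notin W$ lies in the interior of a quadrant disjoint from $W$. By orthogonal convexity, some closed horizontal ray and some closed vertical ray from $y$ miss $W$. These rays bound a quadrant. Since $W$ is connected, it misses this quadrant or lies in its interior, and in the latter case it misses the opposite quadrant. A small translation of the empty quadrant proves the claim.

Fix $\epsilon>0$ and a finite $\epsilon$-net $F\subset W$. Let $T$ be the smallest rectangle containing $W$. By compactness, there is a finite family $\mathcal Q$ of quadrants, all disjoint from $W$, whose interiors cover

$$\{y\in T\mid \operatorname{dist}(y,W)\ge\epsilon\}.$$

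Consider the finitely many links whose ends lie in $F$ and whose quadrant belongs to $\mathcal Q$. For $u\in F$, let $w(u)$ be the supremum of the values of chains of these links ending at $u$, including the empty chain.

In case (a), $1\le w\le\kappa$. In case (b), deleting a closed subchain never decreases the value, so $w$ is finite. In both cases each of the chosen links satisfies

$$\operatorname{sl}(z,v)/w(v)\le \operatorname{sl}(u,z)/w(u).\tag{4}$$

Let $W'$ be the joint range of the data (3) formed from $F$ and $w$. Then $F\subset W'\subset T$. It remains to show that $W'$ misses the interior of each $Q\in\mathcal Q$, because this puts $W'$ within Hausdorff distance $\epsilon$ of $W$.

After changing signs of coordinates, let $Q=\{y\mid y_1\le z_1,\ y_2\le z_2\}$. If $u,v\in F$ satisfy $u_1<z_1$ and $v_2<z_2$, then $u_2>z_2$ and $v_1>z_1$. So $(u,z,v)$ is one of the chosen links. By (4), there is $\nu>0$ with

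$$\operatorname{sl}(z,v)/w(v)\le\nu\le\operatorname{sl}(u,z)/w(u)$$

for every such $v$ and every such $u$. The remaining points of $F$ have both coordinates at least those of $z$. Consequently,

$$p_2-z_2+\nu w(p)(p_1-z_1)\ge0\qquad\text{for all }p\in F.$$

This says that $A_2-z_2B_2+\nu(A_1-z_1B_1)\succeq0$. Hence no $x$ has both $r_1(x)<z_1$ and $r_2(x)<z_2$. □

Two examples illustrate part (b).

Suppose that $W$ is connected and orthogonally convex and that its horizontal sections are totally ordered by inclusion. Along a link, the section at height $v_2$ does not contain $u_1$, so it is strictly smaller than the section at height $u_2$. There are no nonempty closed chains, and $W\in\mathcal R_\infty$. The set $\sqrt{|u_1|}+\sqrt{|u_2|}\le1$ is an instance.

Suppose instead that $W\in\mathcal R_\infty$ is the graph of a continuous strictly increasing function. Use closed chains with two links whose apexes approach the graph from opposite sides, and then exchange the two sides. The resulting inequalities show that the function preserves cross-ratios. It must therefore be linear fractional.

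For $\kappa=1$, the inequality in Theorem 2.2(a) can be tested on single links. In contrast, no fixed number of links suffices in part (b).

**Proposition 2.3.** *For every $L$ there is a connected, orthogonally convex polygon $W\notin\mathcal R_\infty$ in which all closed chains with at most $L$ links have value at most 1.*

**Proof.** Choose $0<\eta<1/2$ such that $\gamma:=(1+\eta)/(1-\eta)$ satisfies $\gamma^L<1.1$. For an integer $N\ge1$, let

$$\beta(s):=s+0.1+\eta\operatorname{dist}\left(s,\tfrac{2\mathbb Z+1}{4N}\right),\qquad W:=\{u\in[0,1]^2\mid u_1-0.1\le u_2\le\beta(u_1)\}.$$

There are two kinds of links.

- If the apex lies above $W$, the link goes to the right. It has $\operatorname{sl}(u,z)\ge1-\eta$ and $\operatorname{sl}(z,v)\le1+\eta$, so its value is at most $\gamma$.
- If the apex lies below $W$, the link goes to the left. It has $\operatorname{sl}(u,z)>1>\operatorname{sl}(z,v)$, so its value is less than 1.

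A nonempty closed chain, read cyclically, has a point $p$ that ends a rightward link and starts a leftward one. If $p_2\le p_1$, the rightward link has $\operatorname{sl}(z,p)\le0.9$, so its value is at most $\gamma/1.1$. If $p_2\ge p_1$, the leftward link has $\operatorname{sl}(p,z)\ge1.1$, so its value is at most $1/1.1$. Thus a nonempty closed chain with at most $L$ links has value at most $\gamma^L/1.1<1$, for every $N$.

Now take $u^j=(j/(2N),\beta(j/(2N)))$ for $j=0,\dots,N$. Place apexes just above the graph of $\beta$ at the odd multiples of $1/(4N)$. This gives chains from $u^0$ to $u^N$ with values arbitrarily close to $\gamma^N$. Return to $u^0$ through the apex $(0.45,0.3)$. The value of this last link tends to $2/27$ as $N\to\infty$. For large $N$ we obtain a closed chain of value greater than 1, and Theorem 2.2(b) applies. □

## 3. Pareto fronts and cross-ratio distortion

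For a nonempty compact set $W$, let $a:=\min_{u\in W}u_1$ and

$$f(\mu):=\min\{u_2\mid u\in W,\ u_1\le\mu\},\qquad \mu\ge a.$$

Let $b$ be the least minimizer of $f$. We call $f|_{[a,b]}$ the *front* of $W$. For a joint range, $f$ is the function in (1).

For a strictly decreasing function $f$ on $[a,b]$, write $\sigma(s,t):=(f(s)-f(t))/(t-s)$ for $s<t$, and define

$$\kappa(f):=\sup\prod_{j=1}^N\frac{\sigma(s_j,\mu_j)}{\sigma(\mu_{j-1},s_j)}.\tag{5}$$

The supremum is over $N\ge0$ and $a\le\mu_0<s_1<\mu_1<\dots<s_N<\mu_N\le b$.

If $f\in C^1[a,b]$ and $f'<0$, put

$$d(s,t):=\ln\frac{\sigma(s,t)^2}{f'(s)f'(t)},\qquad D[s,t]:=\sup_{s=t_0<\dots<t_N=t}\ \sum_{j=1}^N|d(t_{j-1},t_j)|,$$

with $D[s,s]=0$. The quantity $d$ is the cross-ratio distortion of $f$. It vanishes identically for linear fractional functions.

**Theorem 3.1.** *Let $a<b$ and $1\le\kappa<\infty$. A function $f:[a,b]\to\mathbb R$ is the front of a member of $\mathcal R_\kappa$ if and only if it is continuous and strictly decreasing and $\kappa(f)\le\kappa$. If $f\in C^1[a,b]$ and $f'<0$, then*

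$$2\ln\kappa(f)=\sup_{a\le s\le t\le b}\left\{\ln\frac{f'(t)}{f'(s)}+D[s,t]\right\}.\tag{6}$$

**Proof.** Let $f$ be the front of $W\in\mathcal R_\kappa$. It is nonincreasing, and it is right-continuous by compactness.

Suppose that $f$ equals a constant $c$ on $[s,t]\subset[a,b]$, where $s<t$. Then $c>f(b)$. Take $u\in W$ with $u_1\le s$ and $u_2=c$. The links

$$\big(u,\ (t,c-\delta),\ (b,f(b))\big)$$

have unbounded values as $\delta\downarrow0$, contrary to Theorem 2.2. Similarly, if $f(t)<c<f(t-)$, the links

$$\big((a,f(a)),\ (t-\delta,c),\ (t,f(t))\big)$$

have unbounded values. So $f$ is continuous and strictly decreasing, and its graph lies in $W$.

The points $(\mu_j,f(\mu_j))$ and the apexes $(s_j,f(s_j)-\delta)$ form a chain for small $\delta>0$. Letting $\delta\downarrow0$ gives $\kappa(f)\le\kappa(W)\le\kappa$.

Conversely, consider

$$W_f:=\{u\mid a\le u_1\le b,\ f(u_1)\le u_2\le f(a)\}.$$

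This set is connected and orthogonally convex, and its front is $f$. The apex of a link lies below the graph of $f$, and its quadrant is the lower left one. Hence $u_1<z_1<v_1$, and

$$\operatorname{sl}(z,v)\le\sigma(z_1,v_1),\qquad \operatorname{sl}(u,z)\ge\sigma(u_1,z_1).$$

Thus $\kappa(W_f)\le\kappa(f)$, and Theorem 2.2(a) gives $W_f\in\mathcal R_\kappa$.

For (6), observe that twice the logarithm of the product in (5) equals

$$\ln\frac{f'(\mu_N)}{f'(\mu_0)}+\sum_{j=1}^N\big(d(s_j,\mu_j)-d(\mu_{j-1},s_j)\big).$$

This proves "$\le$". For the reverse inequality, fix the points $\mu_j$. Let $s_j$ tend to $\mu_{j-1}$ if $d(\mu_{j-1},\mu_j)\ge0$, and to $\mu_j$ otherwise. Since $f'$ is continuous, the $j$th summand tends to $|d(\mu_{j-1},\mu_j)|$. □

For $\kappa=1$ the fronts are convex, and hence twice differentiable almost everywhere. This regularity is lost for every larger $\kappa$.

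**Corollary 3.2.** *For every $\kappa>1$, some member of $\mathcal R_\kappa$ has a front that is continuously differentiable and nowhere twice differentiable.*

**Proof.** The function $\varphi(\mu)=\sum_{j\ge0}2^{-j}\cos(2^j\pi\mu)$ has no finite derivative at any point [7]. Define $f$ on $[0,1]$ by $f'=-(1+\eta\varphi)$, where $0<\eta\le1/4$.

Let $h=t-s$. The mean of $\varphi$ on $[s,t]$ differs from $(\varphi(s)+\varphi(t))/2$ by at most

$$\sum_{j\ge0}2^{-j}\min\{2,\ \pi^24^jh^2/12\}=O(h).$$

Also $|\varphi(t)-\varphi(s)|\le\sum_j\min\{2^{1-j},\pi h\}=O(\sqrt h)$. It follows that

$$\sigma(s,t)^2=f'(s)f'(t)+\tfrac14\big(f'(t)-f'(s)\big)^2+O(\eta h)=f'(s)f'(t)+O(\eta h).$$

Since $1/2\le|f'|\le3/2$, we get $D[0,1]=O(\eta)$. By (6), $\ln\kappa(f)=O(\eta)$. Take $\eta$ small and apply Theorem 3.1. □

Two classes of fronts are attained exactly, without passing to a limit.

**Proposition 3.3.** *Let $f:[a,b]\to\mathbb R$ be continuous and strictly decreasing.*

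*(a) If $f$ is piecewise linear with successive slopes $-\sigma_1,\dots,-\sigma_N$, then it is the front of diagonal data of order $\max\{3,2N\}$ with condition number $\prod_{j<N}\max\{1,\sigma_{j+1}/\sigma_j\}$.*

*(b) If $f$ is semialgebraic and $\sigma(s,t)$ lies between two positive constants, then $f$ is the front of a pair of linear ratios with positive denominators over a spectrahedron.*

**Proof.** In both cases, split $[a,b]$ into finitely many closed pieces on each of which $f$ is $C^1$ with a monotone negative derivative. Factor $-f'=\nu w$ as follows. Start with $w(a)=1$, let $w$ absorb every increase of $-f'$, and let $\nu$ absorb every decrease. At a breakpoint keep both one-sided values.

Then $w$ is nondecreasing and $\nu$ is positive and nonincreasing. Integration gives

$$f(t)-f(\mu)+\nu(\mu)w(t)(t-\mu)\ge0\qquad\text{for all }t,\mu\in[a,b].$$

Let $K$ be the convex hull of the compact set of points $(w(t)t,\,w(t),\,f(t))$. By linearity,

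$$k_3-f(\mu)+\nu(\mu)(k_1-\mu k_2)\ge0\qquad\text{for all }k\in K.$$

So the image of $K$ under $k\mapsto(k_1/k_2,k_3)$ contains the graph of $f$ and has front $f$.

In case (a), $w$ is constant on each piece. The image of $K$ is therefore the joint range of the data (3) formed from the two endpoints of every piece.

In case (b), $w$ is either constant or proportional to $f'$ on each piece, so it is semialgebraic. Scheiderer [15] proved that the closed convex hull of a one-dimensional semialgebraic set is a linear image of a spectrahedron. This applies to $K$. □

For example, let the slopes alternate $N$ times through the pair $-\sigma,-\sigma'$, where $\sigma<\sigma'$. Formula (5) and Proposition 3.3 give $\kappa(f)=(\sigma'/\sigma)^N$, however short the pieces are.

## 4. Complexity of the parametric approach

By shifting and rescaling the data, we may assume that

$$0\preceq A_1\preceq B_1,\qquad A_1\text{ is singular},\qquad B_2\preceq B_1\preceq\kappa B_2.\tag{7}$$

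Errors are thus measured in units of an upper bound on the spread of $r_1$. The optimal value of (RQ) is $v^*=\min_{[0,1]}q$.

For $0<\mu\le1$, the number $f(\mu)$ is the value of

$$(\mathrm P_\mu)\quad\min\{\operatorname{tr}(A_2X)\mid X\in\Omega,\ \operatorname{tr}((A_1-\mu B_1)X)\le0\}.$$

Let $X_\mu$ be an optimal solution and put $w(\mu):=w(X_\mu)$. Slater's condition provides a multiplier $\nu(\mu)\ge0$ such that

$$r_2(X)-f(\mu)+\nu(\mu)w(X)\big(r_1(X)-\mu\big)\ge0\qquad\text{for all }X\in\Omega.\tag{8}$$

A *value search* is a deterministic algorithm that knows $\kappa$ and $\epsilon$ and learns $f(\mu)$ at adaptively chosen points. It must return $\mu\in[0,1]$ with $q(\mu)\le v^*+\epsilon$. A *primal–dual search* also learns $w(\mu)$ and $\nu(\mu)$ for some optimal primal–dual pair. Let $N_{\rm val}$ and $N_{\rm pd}$ be the least worst-case numbers of subproblems for the two kinds of search, over data of all orders satisfying (7).

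**Theorem 4.1.** *Let $\kappa>1$, $0<\epsilon<1$ and $\Lambda:=\ln\kappa$. Then*

$$\frac{\kappa-1}{4(\kappa+1)\epsilon}-2\le N_{\rm val}\le\lceil1/\epsilon\rceil,\tag{9}$$

$$N_{\rm pd}\le\sqrt{8\Lambda/\epsilon}+2\lceil\log_2(1/\epsilon)\rceil+1.\tag{10}$$

*If $\epsilon\Lambda\le1/20$, then also*

$$N_{\rm pd}\ge\sqrt{\Lambda/(32\epsilon)}-1.\tag{11}$$

**Proof.** *Proof of (9).* Since $f$ is nonincreasing, a uniform grid gives the upper bound.

For the lower bound, put $\eta=(\kappa-1)/(\kappa+1)$ and $h=2\epsilon/\eta$. Choose $M=\lfloor1/(2h)\rfloor$ disjoint open intervals of length $2h$ in $[0,1]$. Answer every query according to $f(\mu)=1-\mu$.

If there are fewer than $M-1$ queries, some interval contains neither a query nor the output. On its two halves, change the slope of $f$ to $-(1+\eta)$ and $-(1-\eta)$. By Proposition 3.3(a), the new function is the front of diagonal data of order at most 8 satisfying (7), because $(1+\eta)/(1-\eta)=\kappa$. The answers are unchanged, but $v^*=1-2\epsilon$ while the output has value 1.

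*Proof of (10).* Define $m(\mu):=\ln(w(\mu)/\nu(\mu))\in(-\infty,\infty]$ and $m(0):=-\infty$. For $0<s<t$, apply (8) at $t$ to $X_s$ and at $s$ to $X_t$. This yields

$$\nu(t)w(s)(t-s)\le f(s)-f(t)\le\nu(s)w(t)(t-s).$$

Hence $m$ is nondecreasing, even when $q$ has many local minima.

Solve $(\mathrm P_1)$ and start from $[0,1]$. Bisect an interval $[s,t]$, solving the subproblem at its midpoint, whenever

$$t-s>\epsilon,\quad m(t)>0,\quad m(s)<2\Lambda,\quad (t-s)\big(m(t)-m(s)\big)>4\epsilon.\tag{12}$$

When no interval can be bisected, form the following candidates:

- all computed points $(\mu,f(\mu))$;
- the mixing arc between the ends of each final interval on which $m$ is finite.

At the ends of such an interval $\nu>0$, so $r(X_\mu)=(\mu,f(\mu))$, and (2) determines the arc from the known data. Minimize $u_1+u_2$ over the candidates, which requires one quadratic equation per arc, and return $u_1$. Every candidate satisfies $q(u_1)\le u_1+u_2$.

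To prove correctness, let $X^*\in\Omega$ be optimal, $u^*=r(X^*)$ and $w^*=w(X^*)\in[1,\kappa]$. Let $[s,t]$ be a final interval containing $u_1^*$. One of the conditions (12) fails.

- If $t-s\le\epsilon$, then $q(t)\le v^*+\epsilon$.
- If $m(t)\le0$, then $\nu(t)w^*\ge1$, and (8) gives $q(t)\le v^*$.
- If $m(s)\ge2\Lambda$, then $\nu(s)w^*\le1$, and (8) gives $q(s)\le v^*$.

In the remaining case, $\delta:=m(t)-m(s)\le4\epsilon/(t-s)$ is finite. We may assume $s<u_1^*<t$ and $u_2^*<f(s)$, since otherwise an endpoint is optimal. By (8),

$$f(s)-u_2^*\le\nu(s)w^*(u_1^*-s),\qquad u_2^*-f(t)\ge\nu(t)w^*(t-u_1^*)>0.$$

By (2), the point $u$ of the mixing arc with $u_2=u_2^*$ satisfies

$$\frac{u_1-s}{t-u_1}=\frac{w(t)}{w(s)}\cdot\frac{f(s)-u_2^*}{u_2^*-f(t)}\le e^\delta\,\frac{u_1^*-s}{t-u_1^*}.$$

The derivative of $\tau\mapsto\ln((\tau-s)/(t-\tau))$ is at least $4/(t-s)$. Therefore $u_1-u_1^*\le\delta(t-s)/4\le\epsilon$, as required.

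Next we count the bisected intervals of a given length $h$. Their intervals $[m(s),m(t)]$ have disjoint interiors and lengths greater than $4\epsilon/h$. All but at most two of them lie in $[0,2\Lambda]$. Their number is thus at most

$$2+\min\{1/h,\ h/h_0^2\},\qquad h_0:=\sqrt{2\epsilon/\Lambda}.$$

There are $\lceil\log_2(1/\epsilon)\rceil$ dyadic lengths $h>\epsilon$. The minima sum to at most $4/h_0=\sqrt{8\Lambda/\epsilon}$, which proves (10).

*Proof of (11).* Let $N=\lfloor\sqrt{\Lambda/(8\epsilon)}\rfloor$. We may assume $N\ge2$, since the bound is otherwise trivial. Put $\rho=e^{8\epsilon N}$. Then $\rho^N\le\kappa$, and $\epsilon\Lambda\le1/20$ implies $\rho\le2$.

Form the data (3) from the points $(t_j,1-t_j)$ and weights $w_j=\rho^j$, where $t_j=j/N$ and $j=0,\dots,N$. For $\mu\in[t_i,t_{i+1}]$, put

$$\alpha=\mu-t_i,\quad\beta=t_{i+1}-\mu,\quad\nu=\frac{\alpha+\beta}{\alpha w_i+\beta w_{i+1}}.$$

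Then $\nu w_i\le1\le\nu w_{i+1}$, and

$$e_0:=(1-\nu w_i)\alpha=(\nu w_{i+1}-1)\beta\ge0.$$

The $j$th diagonal entry of $A_2-(1-\mu+e_0)B_2+\nu(A_1-\mu B_1)$ is

$$c_j=(\nu w_j-1)(t_j-\mu)-e_0.$$

It vanishes for $j=i,i+1$. For the other indices,

$$c_j\ge\nu(w_j-w_{i+1})(t_j-\mu)\ge\frac{\rho-1}{N}\qquad(j\ge i+2),$$

$$c_j\ge\nu(w_i-w_j)(\mu-t_j)\ge\frac{\rho-1}{\rho^2N}\qquad(j\le i-1).$$

Both bounds are at least $\ln\rho/(4N)=2\epsilon$. Hence the diagonal $X\in\Omega$ supported on $\{i,i+1\}$ with $r_1(X)=\mu$ is optimal, with multiplier $\nu$, and $q(\mu)=1+e_0\ge1$. All of this remains true if one entry $(A_2)_{jj}$ with $j\notin\{i,i+1\}$ is lowered by $2\epsilon$.

Answer the queries with these solutions. Together with the output, $k$ queries involve at most $2(k+1)$ indices. If $2(k+1)<N+1$, lower the entry of an index that is not involved. The answers remain valid, $v^*\le1-2\epsilon$, and the output has value at least 1. Therefore $k\ge(N+1)/2-1$, which gives (11). □

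## 5. Conclusions

The limiting joint ranges of two generalized Rayleigh quotients are the connected, orthogonally convex compact sets whose closed chains have value at most 1. The supremum of the values of all chains is the least condition number needed to approximate such a set. For $C^1$ fronts with negative derivative, it is given by the cross-ratio formula (6). The same weights make the quantity $w/\nu$ monotone along the parametric search, which lowers the worst-case number of subproblems from order $1/\epsilon$ to order $1/\sqrt\epsilon$ for fixed $\kappa>1$.

Our characterization concerns Hausdorff limits. Exact realization is proved only for the fronts in Proposition 3.3. It remains open to describe the sets attained by matrices of a given order, as [8] does for equal denominators, and to treat three or more quotients.
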